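# Errors-in-Variables Regression with Overlapping Covariates: Rates of Convergence on Lattices

Claude

*Autonomous unpublished manuscript*

**Abstract**

In regression on lagged or neighbouring covariates, each covariate enters several responses. We show that this overlap changes the rate of convergence when the covariates are measured with error. Independent covariates, with a continuous positive density on $[0,1]$, are placed on the $n$ sites of a cube in $\mathbb Z^d$ and observed with normal errors of known variance. Each pair of adjacent sites carries a response, equal to a symmetric function $m$ of its two covariates plus normal noise. For almost every $m$ under a Gaussian series prior of finite smoothness, an explicit estimator has uniform error at most $\exp(-c_0\ell_n)$, where
$$\ell_n=(\log n)^{d/(d+1)}(\log\log n)^{1/(d+1)}.$$
Under the same prior, no estimator improves on this apart from the constant $c_0$. With disjoint pairs, no estimator does better than a power of $\log n$, and no graph of bounded degree permits a polynomial rate. The results also hold for other super smooth errors, including the Cauchy.

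*AMS 2020 Subject Classification.* Primary 62G08. Secondary 62G20, 62M40, 62C10.

*Key words and phrases.* Deconvolution, errors-in-variables, Gaussian prior, random fields, super smooth errors, van Trees inequality.

## 1 Introduction

Suppose that a covariate $X^\circ$ can be observed only through $X=X^\circ+\varepsilon$. The error $\varepsilon$ is called super smooth if its characteristic function decays exponentially, as it does for normal errors. For such errors and independent observations, Fan and Truong (1993) proved that the optimal rate for estimating a regression function of finite smoothness is a power of $\log n$.

Fan and Masry (1992) considered the regression of a time series on $p$ consecutive mismeasured covariates, and proved asymptotic normality of the deconvolution kernel estimator. Their bandwidth, and hence their rate, is again logarithmic for super smooth errors. Successive covariate vectors in their model share $p-1$ coordinates, and their Lemmas 2.3 and 3.3 show that this overlap has no first-order effect on the estimator.

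Later work on dependent data includes Honda (2010) and Kulik (2008); the latter finds the same logarithmic rate for density estimation under long memory. Dependence, or the response itself, is known to help with identification when the error distribution is unknown. See Schennach and Hu (2013), Wilhelm (2015) and Gassiat, Le Corff and Lehéricy (2020). The rates obtained in that setting by Gassiat, Le Corff and Lehéricy (2022) are also logarithmic.

We ask whether overlap is negligible for the estimation problem itself. Place covariates on the vertices $v$ of a graph and responses on its edges $vw$, and observe
$$X_v=X_v^\circ+\varepsilon_v,\qquad Y_{vw}=m(X_v^\circ,X_w^\circ)+\xi_{vw}. \tag{1.1}$$
The families $\{X_v^\circ\}$, $\{\varepsilon_v\}$ and $\{\xi_{vw}\}$ are independent, and each is i.i.d. The covariates lie in $[0,1]$, the function $m$ is symmetric, and the characteristic function $\phi_\varepsilon$ of $\varepsilon_v$ is known. Our main example is a cube of $n$ sites in $\mathbb Z^d$ with nearest-neighbour edges. For $d=1$ this is an instance of the Fan–Masry model with $p=2$. For $d\ge2$ it is a spatial dyadic regression.

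We study typical regression functions. Let $e_0=1$ and $e_j(x)=\sqrt2\cos\pi jx$, fix $r>1$, and let $\Pi$ be the law of
$$m(x,y)=\sum_{j,k\ge0}\frac{G_{jk}\,e_j(x)e_k(y)}{(1+j)^r(1+k)^r},\qquad G=\frac{G_0+G_0^T}{\sqrt2}, \tag{1.2}$$
where $G_0$ has i.i.d. standard normal entries. The parameter $r$ sets the smoothness. Since $E(m(z)-m(z'))^2\le C|z-z'|^{2\alpha}$ for some $\alpha>1/2$, Kolmogorov's criterion shows that $m$ is almost surely Hölder continuous with exponent $1/2$.

Put $\ell_n=(\log n)^{d/(d+1)}(\log\log n)^{1/(d+1)}$. When the measurement and response errors are normal and the covariate density is continuous and positive, our results are as follows.

- On the cube in $\mathbb Z^d$, the estimator (1.5) below has uniform error at most $e^{-c_0\ell_n}$, with probability tending to one, for $\Pi$-almost every $m$.
- On the same cube, with $m$ drawn from $\Pi$, every estimator has $L_2$ error greater than $e^{-C\ell_n}$ with probability tending to one.
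- The corresponding lower bound is $(\log n)^{-C}$ if the edges are disjoint, and $n^{-C/\log\log n}$ on every graph of bounded degree.

Thus overlap gives a rate faster than every power of $\log n$, although the covariates are independent and each is measured only once. The rate improves with the dimension of the lattice. We know of no earlier result in which a deconvolution rate depends on that dimension.

The following heuristic explains the exponent. A response on the edge $vw$ passes information about $X_w^\circ$ to $v$. There are about $R^d$ measurements within distance $R$ of $v$, and each can contribute about $\log\log n$ binary digits of resolution. Carrying $k$ digits across $R$ edges reduces the signal by a factor $e^{-CkR}$. The balance $R^{d+1}\log\log n\asymp\log n$ gives $k\asymp\ell_n$.

We now define the estimator. It depends on integers $R,D$ and a bandwidth $b_n$. Let $B=\{0,\dots,R\}^d$, and let $\iota_1,\dots,\iota_d$ be the unit vectors of the lattice. A *pattern* $\omega$ consists of a set $S$ of edges in $B$ and labels $l_z\in\{0,\dots,D\}$ for $z\in B\setminus\{0\}$. Let $\Omega$ be the set of patterns. With $W_l(t)=\mathrm{Re}\{e^{i\pi lt}/\phi_\varepsilon(\pi l)\}$, define vectors $F_v^+,F_v^-\in\mathbb R^\Omega$ by
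$$F^\pm_{v,\omega}=\prod_{z\in B\setminus\{0\}}W_{l_z}(X_{v\pm z})\prod_{zz'\in S}Y_{v\pm z,\,v\pm z'}. \tag{1.3}$$
Set
$$J_x(t)=b_n^2+1-\cos(t-x),\qquad \tilde J_x(t)=b_n^2+1-\mathrm{Re}\{e^{i(t-x)}/\phi_\varepsilon(1)\}.$$
Let $\hat E$ denote the average over the sites $v$ for which $v-B$ and $v+\iota_1+B$ lie in the cube. Put
$$\hat\mu=\hat E F_v^+,\qquad \hat A(x)=\mathrm{sym}\,\hat E\,\tilde J_x(X_v)F_v^-(F_v^+)^T,\qquad \hat\Gamma=\hat E\,Y_{v,v+\iota_1}F_v^-(F^+_{v+\iota_1})^T, \tag{1.4}$$
where sym denotes the symmetric part. Let $\hat c(x)$ minimize $c^T(\hat A(x)+n^{-1/8}I)c$ subject to $c^T\hat\mu=1$. The estimator is
$$\hat m_n(x,y)=\hat c(x)^T\hat\Gamma\,\hat c(y). \tag{1.5}$$
If the matrix in the minimization fails to be positive definite for some $x$, set $\hat m_n=0$.

Let $f^\circ$ be the density of $X_v^\circ$, and let $U(t)$ be the vector with coordinates
$$u_\omega(t)=E\Big[\prod_{z\in B\setminus\{0\}}\cos(\pi l_zX_z^\circ)\prod_{zz'\in S}m(X_z^\circ,X_{z'}^\circ)\,\Big|\,X_0^\circ=t\Big].$$

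**Proposition 1.1.** *If $m$ is bounded and symmetric and $E\xi_{vw}=0$, then*
$$E\hat\mu=\int Uf^\circ,\qquad E\hat A(x)=\int UU^TJ_xf^\circ,$$
$$E\hat\Gamma=\iint U(t)U(t')^Tm(t,t')f^\circ(t)f^\circ(t')\,dt\,dt'.$$

**Proof.** Given the true covariates, the factors in each product are independent. Their means are $\cos(\pi lX_z^\circ)$, $m(X_z^\circ,X_{z'}^\circ)$ and $J_x(X_v^\circ)$. The boxes $v+B$ and $v-B$ share only the site $v$. Hence, given $X_v^\circ=t$, the vectors $F_v^+$ and $F_v^-$ are independent, and by the symmetry of $m$ both have mean $U(t)$. Finally, $v-B$ and $v+\iota_1+B$ are disjoint. □

We remark that $c^T\hat A(x)c$ estimates $\int(c^TU)^2J_xf^\circ$. The data can therefore certify that the unknown function $c^TU$ is concentrated near $x$. This use of a mirror image is the reflection positivity of statistical mechanics (Fröhlich, Israel, Lieb and Simon, 1978). Reading products of observations as products of operators is familiar from the spectral learning of hidden Markov models (Hsu, Kakade and Zhang, 2012).

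Section 2 establishes the rate of $\hat m_n$, and Section 3 gives the lower bounds. A lemma on Gaussian matrices is proved in the Appendix.

## 2 Rate of convergence on the lattice

### 2.1 Preliminaries

**Condition 2.1.**

i) The graph is a cube of $n$ sites in $\mathbb Z^d$.

ii) $f^\circ$ is continuous and positive on $[0,1]$. It need not be known.

iii) $|\phi_\varepsilon(t)|\ge A^{-1}\exp(-A|t|^\beta)$ for all $t$, for some $A>0$ and $\beta\ge1$.

iv) $E\xi_{vw}=0$ and $E\xi_{vw}^2<\infty$.

**Condition 2.2.** With $a=1/(180r)$ and $\kappa=\{30(1+d(r+1))\}^{-1/(d+1)}$,
$$R=\Big\lfloor\kappa\Big(\frac{\log n}{\log\log n}\Big)^{1/(d+1)}\Big\rfloor,\qquad D=\big\lfloor(\log n)^{1/(\beta(d+1))}\big\rfloor,\qquad b_n=L_n^{-1/4},$$
where $L_n=D^{(aR)^d/3}$.

Note that $\log L_n\asymp\ell_n$ and $|\Omega|=e^{O(\ell_n)}=n^{o(1)}$.

Write $\|\cdot\|$ for the norm of $L_2[0,1]$ and $P_N$ for the projection onto $e_0,\dots,e_{N-1}$. Define $\Lambda e_j=(1+j)e_j$. The integral operator with kernel $m$ is $T=\Lambda^{-r}G\Lambda^{-r}$, and we put $Qu=T(f^\circ u)$.

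Let $\|g\|_{\rm Lip}$ be the sum of the supremum norm and the Lipschitz constant of $g$. Integration by parts gives $\sum j^2\langle g,e_j\rangle^2\le\|g\|_{\rm Lip}^2$. Consequently
$$\sum_j|\langle g,e_j\rangle|\le C\|g\|_{\rm Lip},\qquad \|g-P_Ng\|_\infty\le CN^{-1/2}\|g\|_{\rm Lip}. \tag{2.1}$$

Let $\mathcal U$ be a finite family of continuous functions. The *cost* of a combination $\sum c_uu$ of its members is $\sum|c_u|$. Put $|w|_{\mathcal U}=\max_{u\in\mathcal U}|\int wuf^\circ|$. We use two measures of the richness of $\mathcal U$.

- $\mathcal U$ has property $\mathcal A(L,K)$ if every $g$ with $\|g\|_{\rm Lip}\le1$ is within $1/L$, in supremum norm, of a combination of cost at most $K$.
- $\mathcal U$ has property $\mathcal B(N,K)$ if $\|P_Nw\|\le K|w|_{\mathcal U}+\eta\|w\|$ for all $w\in L_2$. Here $\eta\in(0,1/2]$ is a constant that depends only on $r$ and is chosen in the Appendix.

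For integers $q\ge1$ and $0\le i\le q$, let $I_i=[0,1]\cap[(i-1)/q,(i+1)/q]$ and $\rho_i=1_{I_i}+1/q$.

**Lemma 2.1.** *For $\Pi$-almost every $m$ there is an $N_0$ with the following property. If $N\ge N_0$ and $\mathcal U$ has $\mathcal B(N,K)$, then:*

a) *for $1\le q\le N$, $0\le i\le q$ and $y\in L_2$,*
$$\|\Lambda^{-r}(\rho_iy)\|\le16KN^r|T(\rho_iy)|_{\mathcal U}+Cq^{-1}N^{-r}\|y\|;$$

b) *for $v\in L_2$,*
$$\|\Lambda^{-r}v\|\le16KN^r|Tv|_{\mathcal U}+CN^{-r/2}\|v\|_1.$$

The proof is in the Appendix. The factor $q^{-1}$ in a) is the gain from confining a function to a short interval. The lemma holds simultaneously for all $\mathcal U$, $y$ and $v$, so these may depend on $m$.

For the rest of this section, fix a Hölder continuous $m$ with exponent $1/2$ that satisfies Lemma 2.1. Constants $C$ may depend on $m$ and $f^\circ$.

The next lemma adds one dimension to the lattice. Given a family $\mathcal V$, define
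$$\mathcal U_1=\mathcal V,\qquad \mathcal U_{j+1}=\{g\cdot Qu:\ g\in\mathcal V,\ u\in\mathcal U_j\}.$$

**Lemma 2.2.** *There is an $L_*=L_*(m,f^\circ)$ such that the following holds for all $R\ge1$, $K\ge1$ and $L\ge L_*$. If $\mathcal V$ contains the function $1$ and has $\mathcal A(L,K)$, then $Q\mathcal U_R$ has*
$$\mathcal A\big(L^{aR},\,(KL^{(r+1)R})^R\big).$$

**Proof.** Put
$$q=\lfloor L^{1/4}\rfloor,\qquad \gamma=\lfloor q^{1/(4r)}\rfloor,\qquad N_j=q\gamma^{j-1},\qquad N=N_R.$$
For large $L$,
$$L^{R/(20r)}\le\gamma^R\le N\le L^{R/4}. \tag{2.2}$$
Choose a cosine polynomial $\varpi$ with $|1-\varpi f^\circ|\le\eta/2$. If $k$ exceeds its degree, then $P_k(\varpi v)=P_k(\varpi P_{2k}v)$ for all $v$. Hence
$$\|P_kw\|\le C\|P_{2k}(f^\circ w)\|+\tfrac12\eta\|w\|. \tag{2.3}$$

*Step 1: a partition of unity.* The hat functions $\tau_i(t)=(1-|qt-i|)_+$, $0\le i\le q$, sum to one and satisfy $\|\tau_i\|_{\rm Lip}\le2q$. For $i\ge1$, take a combination $\chi_i$ from $\mathcal V$ of cost at most $2qK$ that is within $2q^{-3}$ of $\tau_i$. Put $\chi_0=1-\sum_{i\ge1}\chi_i$. Then
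$$\sum_i\chi_i=1,\qquad |\chi_i|\le2\rho_i^2,\qquad \mathrm{cost}(\chi_i)\le3q^2K. \tag{2.4}$$

*Step 2: $\mathcal U_j$ has $\mathcal B(N_j,K_j)$ for $j\le R$, where $K_j=(KN^{2r+4})^j$.* Applying $\mathcal A(L,K)$ to $e_0,\dots,e_{2q-1}$ gives
$$\|P_{2q}(f^\circ w)\|\le Cq^{3/2}\big(K|w|_{\mathcal V}+q^{-4}\|w\|\big).$$
With (2.3), this proves the case $j=1$ for large $L$.

Suppose that the claim holds for some $j<R$. Given $w$, put $v=f^\circ w$ and write $\chi_iv=\rho_iy_i$. By (2.4), $\|y_i\|\le2\|\rho_iv\|$. Since $\sum_i\rho_i^2\le C$, the Cauchy–Schwarz inequality yields
$$\sum_i\|y_i\|\le Cq^{1/2}\|w\|.$$
The symmetry of $T$ gives $\int T(\chi_iv)\,uf^\circ=\int w\,\chi_i\,(Qu)f^\circ$. Therefore
$$|T(\chi_iv)|_{\mathcal U_j}\le3q^2K|w|_{\mathcal U_{j+1}}.$$
Apply Lemma 2.1 a) to each $\chi_iv$ and sum over $i$:
$$\|\Lambda^{-r}v\|\le Cq^3KK_jN_j^r|w|_{\mathcal U_{j+1}}+Cq^{-1/2}N_j^{-r}\|w\|.$$
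Now $\|P_{2N_{j+1}}v\|\le(2\gamma N_j)^r\|\Lambda^{-r}v\|$ and $\gamma^r\le q^{1/4}$. Thus (2.3) gives
$$\|P_{N_{j+1}}w\|\le CN^{2r+3}KK_j|w|_{\mathcal U_{j+1}}+\big(Cq^{-1/4}+\tfrac12\eta\big)\|w\|.$$
For large $L$, this is the claim for $j+1$.

*Step 3: uniform approximation.* Let $\|g\|_{\rm Lip}\le1$ and $k=\lfloor N^{1/4}\rfloor$. For $v\in L_2$, (2.1) gives
$$\Big|\int gv\Big|\le k^r\|\Lambda^{-r}v\|+Ck^{-1/2}\|v\|_1.$$
Apply Lemma 2.1 b) to $\mathcal U_R$, and note that $|Tv|_{\mathcal U_R}=\max_u|\int v\,Qu|$. For large $L$ we obtain
$$\Big|\int gv\Big|\le K_RN^{2r}\max_{u\in\mathcal U_R}\Big|\int v\,Qu\Big|+N^{-1/9}\|v\|_1.$$
By density this holds for all $v\in L_1$.

The right side is the support function of a weak\*-compact convex subset of $L_\infty$. That subset consists of the functions within $N^{-1/9}$ of a combination from $Q\mathcal U_R$ of cost at most $K_RN^{2r}$. By the Hahn–Banach theorem it contains $g$. Finally, (2.2) shows that $N^{1/9}\ge L^{aR}$ and
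$$K_RN^{2r}\le(KN^{4r+4})^R\le(KL^{(r+1)R})^R.\qquad\square$$

**Lemma 2.3.** *Under Conditions 2.1 and 2.2, for large $n$, the family $\{u_\omega:\omega\in\Omega\}$ has $\mathcal A(L_n,n^{1/30})$.*

**Proof.** Let $\mathcal V_0=\{\cos(\pi l\,\cdot):0\le l\le D\}$. For $1\le k\le d$, let $\mathcal V_k$ consist of $1$ and the functions
$$Q\big(g_1\,Q(g_2\cdots Q(g_R)\cdots)\big),\qquad g_1,\dots,g_R\in\mathcal V_{k-1}. \tag{2.5}$$

We claim that every member of $\mathcal V_k$, $k\ge1$, equals $u_\omega$ for a pattern confined to the first $k$ coordinate directions. The empty pattern gives $1$. To obtain (2.5), take the edges of the path $0,\iota_k,\dots,R\iota_k$ and add the pattern of $g_j$ translated by $j\iota_k$. When $k=1$, simply give the site $j\iota_1$ the label of $g_j$. The added patterns lie in distinct parallel hyperplanes. The claim follows by integrating out the independent covariates, starting from the far end of the path.

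By (2.1), $\mathcal V_0$ has $\mathcal A(D^{1/3},D)$ for large $n$. Also $aR\ge1$ and $D^{1/3}\ge L_*$ for large $n$. Lemma 2.2 and induction show that $\mathcal V_k$ has $\mathcal A(D^{(aR)^k/3},K^{(k)})$, where
$$\log K^{(k)}\le R\log K^{(k-1)}+(r+1)R^{k+1}\log D\le(1+k(r+1))R^{k+1}\log D.$$
For $k=d$, the choice of $\kappa$ makes the last bound at most $(\log n)/30$. □

**Lemma 2.4.** *Under Conditions 2.1 and 2.2, with probability $1-n^{-1/2+o(1)}$, the Euclidean norms of $\hat\mu-E\hat\mu$, $\hat\Gamma-E\hat\Gamma$ and $\hat A(x)-E\hat A(x)$, $0\le x\le1$, are all at most $n^{-1/4}$.*

**Proof.** The function $\tilde J_x$ is a combination of $1$, $\cos$ and $\sin$ with bounded coefficients. It therefore suffices to control $n^{o(1)}$ scalar averages, each taken over at least $n/2$ sites.

Each summand contains $O(R^d)$ distinct responses and $O(R^d)$ factors bounded by $Ce^{CD^\beta}$. Its second moment is at most $\exp(CR^dD^\beta)=n^{o(1)}$. Summands at sites more than $4R+2$ apart in some coordinate are independent. Each average thus has variance $n^{-1+o(1)}$, and Chebyshev's inequality applies. □

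### 2.2 Main Results

**Theorem 2.1.** *Under Conditions 2.1 and 2.2, there is a constant $c_0>0$, depending only on $d$, $r$ and $\beta$, such that for $\Pi$-almost every $m$,*
$$P_m\Big(\sup_{x,y\in[0,1]}|\hat m_n(x,y)-m(x,y)|>e^{-c_0\ell_n}\Big)\to0.$$

**Proof.** Work on the event of Lemma 2.4 and write $b=b_n$. Since $E\hat A(x)$ is positive semidefinite, $\hat c(x)$ is well defined for large $n$. All bounds below are uniform in $x$ and $y$.

We first exhibit one good coefficient vector. Let $g$ be the multiple of $(1-|t-x|/b)_+$ with $\int gf^\circ=1$. Then
$$\|g\|_{\rm Lip}\le Cb^{-2},\qquad \int g^2J_xf^\circ\le Cb.$$
Lemma 2.3 provides a vector $c$ with $\|c^TU-g\|_\infty\le Cb^2$ and $|c|\le Cb^{-2}n^{1/30}\le n^{1/20}$. By Proposition 1.1, $c^T\hat\mu=1+o(1)$ and
$$c^T(\hat A(x)+n^{-1/8}I)c\le Cb+2n^{-1/40}\le C'b.$$
After rescaling, $c$ is feasible in the problem that defines $\hat c(x)$. Putting $\alpha_x=\hat c(x)^TU$, we conclude that
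$$\int\alpha_x^2J_xf^\circ+\tfrac12n^{-1/8}|\hat c(x)|^2\le Cb. \tag{2.6}$$

In particular $|\hat c(x)|\le n^{1/16}$. Hence $\int\alpha_xf^\circ=1+O(n^{-1/8})$ and
$$\hat m_n(x,y)=\iint\alpha_x(t)\alpha_y(t')m(t,t')f^\circ(t)f^\circ(t')\,dt\,dt'+O(n^{-1/8}). \tag{2.7}$$
Since $J_x(t)\ge b^2+(t-x)^2/3$, the Cauchy–Schwarz inequality and (2.6) give
$$\int|\alpha_x|f^\circ\le C,\qquad \int|\alpha_x(t)|\,|t-x|^{1/2}f^\circ(t)\,dt\le C\{b\log(1/b)\}^{1/2}.$$
Insert these bounds in (2.7) and use the Hölder continuity of $m$. For large $n$, this gives $|\hat m_n(x,y)-m(x,y)|\le b^{1/3}$. Condition 2.2 completes the proof. □

**Remark 2.1.** The theorem concerns almost every $m$, and we make no claim of uniformity over a Hölder ball. By the Cameron–Martin theorem, it remains true if a fixed symmetric cosine polynomial is added to (1.2). The constant $c_0$ given by the proof is very small, so the result says little about moderate sample sizes.

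## 3 Lower bounds

We now allow a general graph. The argument has two parts. At each $m$, the likelihood is almost constant in all but a limited number of directions. These directions move with $m$, and a variant of the van Trees inequality shows that this movement does not help the statistician.

### 3.1 Preliminaries

**Condition 3.1.**

i) The $X_v^\circ$ have an arbitrary common distribution on $[0,1]$.

ii) The $\varepsilon_v$ have a smooth density $h$ with $\|h^{(k)}\|_1\le(Ak)^{Ak}$ for all $k\ge1$, for some $A\ge1$.

iii) The $\xi_{vw}$ have the $N(0,\sigma^2)$ density $\varphi$, with $\sigma>0$.

iv) $m$ is drawn from $\Pi$, independently of these variables.

Normal and Cauchy errors satisfy both Condition 2.1 iii) and Condition 3.1 ii). In this section $R$ and $D$ are new integers, unrelated to the estimator.

**Condition 3.2.** The graph has at most $n$ vertices, and its degrees are bounded by a constant $\nu$. For some integer $1\le R\le\log n$, at most $V$ vertices lie within distance $R$ of any edge. One of the following holds.

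A. The quantity $\ell=V\log\log n+(\log n)/R$ is $o(\log n)$.

B. $R$ and $V$ are bounded, and no vertex is at distance exactly $R$ from an edge. In this case, put $\ell=\log\log n$.

Constants in this section depend only on $r$, $A$, $\sigma$, $\nu$ and, in case B, the bounds on $R$ and $V$.

**Lemma 3.1.** *Under Condition 3.1, for large $n$ there is a $D\le(\log n)^C$ with the following property. Consider $h(y-t)$ for $t\in[0,1]$, and $\varphi(y-t)$ and $\varphi'(y-t)$ for $|t|\le\log n$. Each is within $n^{-3}$ in $L_1(dy)$, uniformly in $t$, of a sum*
$$\sum_{j=1}^D\zeta_j(y)\psi_j(t),\qquad \|\zeta_j\|_1\le C,\quad|\psi_j(t)|\le1.$$
*For $\varphi$ and $\varphi'$, the $\psi_j$ are polynomials of degree at most $D$.*

**Proof.** For $h$, let $k=\lceil3\log n\rceil$ and divide $[0,1]$ into intervals of length at most $s=e^{-1}(Ak)^{-A}$. Then $s^j\|h^{(j)}\|_1\le e^{-j}$ for $j\le k$. On each interval use the Taylor expansion in $t$ with $k$ terms. Its remainder has $L_1$ norm at most $e^{-k}$.

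The maps $t\mapsto\varphi(\cdot-t)$ and $t\mapsto\varphi'(\cdot-t)$ are entire with values in $L_1$, and are bounded on $|\mathrm{Im}\,t|\le1$. By Bernstein's estimate, their $j$th Chebyshev coefficients on $[-\log n,\log n]$ have norm at most $C(1+1/\log n)^{-j}$. Truncate these expansions at degree $(\log n)^3$. □

For an integer $N$, let $\theta\in\mathbb R^N$ be the vector of coefficients of $e_i(x)e_i(y)$, $0\le i<N$, in (1.2). Fix all the other coefficients. Write $p_\theta$ for the density of the observations and $\partial_cp_\theta$ for its derivative in the direction $c\in\mathbb R^N$.

For an operator $H$, let $s_j(H)$ be its distance in operator norm from the operators of rank at most $j$. We use the standard inequalities
$$s_{j+k}(HH')\le s_j(H)s_k(H'),\qquad s_j(H)\le j^{-1/2}\|H\|_{HS}. \tag{3.1}$$

**Lemma 3.2.** *Assume Conditions 3.1 and 3.2, and let $N=\lceil e^{C_1\ell}\rceil$ for a sufficiently large constant $C_1$. For large $n$, we have $\|\partial_cp_\theta\|_1\le n^2|c|$ for all $\theta$. Moreover, there is a symmetric matrix function $\Psi(\theta)$ such that:*

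a) *$0\le\Psi\le I$, and the entries of $\Psi$ are ratios of polynomials in $\theta$ of degree at most $N^2$, with denominators at least one;*

b) *if $\|m\|_\infty\le\log n$, then $\mathrm{tr}\,\Psi\ge N/4$ and $\|\partial_{\Psi c}p_\theta\|_1\le1$ for every unit vector $c$.*

**Proof.** Put $g_c=\sum_ic_i\,e_i\otimes e_i$, so that $\|g_c\|_\infty\le2\sqrt N|c|$. Note that $N=n^{o(1)}$.

The density $p_\theta$ is the expectation, over true covariates $(t_v)$, of
$$\prod_vh(x_v-t_v)\prod_{vw}\varphi(y_{vw}-m(t_v,t_w)).$$
Thus $\partial_cp_\theta$ is a sum of terms $Z_e$, one for each edge $e$. In $Z_e$, the factor $\varphi$ of that edge is replaced by $-\varphi'g_c$. Since $\|Z_e\|_1\le C\|g_c\|_\infty$, the first assertion follows.

Fix $e$, and let $V_k$ be the set of vertices at distance $k$ from it. Call the vertices of $V_0,\dots,V_{R-1}$, and the edges meeting them, *inner*. The remaining factors do not involve inner covariates, and each is a probability density in its own observation. To bound $\|Z_e\|_1$, we move the absolute value inside the expectation over the outer covariates and integrate out the outer observations. Only the $O(V)$ inner factors remain.

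Suppose that $\|m\|_\infty\le\log n$. Replace the inner factors, one at a time, by their sums from Lemma 3.1. This changes the bound by at most $CVn^{-3}\|g_c\|_\infty$. A *word* $\omega$ is a choice of one term from each of these sums. Integrating over the inner observations gives
$$\|Z_e\|_1\le C^V\sum_\omega\|H_\omega g_c\|+CVn^{-3}\|g_c\|_\infty,\qquad H_\omega=H_{R-1}\cdots H_0. \tag{3.2}$$
Here $H_k$ is an integral operator from functions of $(t_v)_{v\in V_k}$ to functions of $(t_v)_{v\in V_{k+1}}$. The norms are $L_2$ norms for the law of the covariates. The kernel of $H_k$ is the product of the chosen functions $\psi_j(t_v)$ for $v\in V_k$, and $\psi_j(m(t_v,t_w))$ for the edges from $V_k$ to $V_k\cup V_{k+1}$.

This kernel is bounded by one, so $\|H_k\|_{HS}\le1$. With $j=\lceil n^{8/R}\rceil$, (3.1) gives
$$s_{Rj}(H_\omega)\le j^{-R/2}\le n^{-4}. \tag{3.3}$$
In case B the set $V_R$ is empty. Then $H_\omega$ has rank at most one, and the left side of (3.3) vanishes with $j=1$. In both cases $Rj\le e^{C\ell}$.

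The operator $H_\omega$ depends only on the word and on the isomorphism type of the neighbourhood of $e$. There are at most $(V+1)^{\nu V}$ types, and at most $D^{CV}$ words for each. Since $V\le\log n$, the number $W$ of pairs (type, word) is at most $e^{C\ell}$.

For all $\theta$, define a positive semidefinite matrix $M(\theta)$ and the matrix $\Psi(\theta)$ by
$$c^TM(\theta)c=\sum_{\text{type},\,\omega}\|H_\omega g_c\|^2,\qquad \Psi=(I+n^6M)^{-1}.$$
The entries of $M$ are polynomials in $\theta$ of degree at most $CVD$. Choose $C_1$ so that $N\ge CVD$ and $N\ge2WRj$. Cramer's rule then gives a).

Again suppose that $\|m\|_\infty\le\log n$. By (3.3), there is a subspace of $\mathbb R^N$ of codimension at most $WRj\le N/2$ on which
$$c^TMc\le4WNn^{-8}|c|^2\le n^{-6}|c|^2.$$
So at least $N/2$ eigenvalues of $\Psi$ are at least $1/2$, and $\mathrm{tr}\,\Psi\ge N/4$. Also $\Psi M\Psi\le n^{-6}I$. Summing (3.2) over the edges and using the Cauchy–Schwarz inequality, we find $\|\partial_{\Psi c}p_\theta\|_1\le n^{-2+o(1)}$ for unit $c$. □

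The idea that successive smoothing layers force rapid decay of singular values appears, for inverse problems of partial differential equations, in Koch, Rüland and Salo (2021). The next lemma is an $L_1$ variant of the matrix-weighted van Trees inequality of Gill and Levit (1995). Its purpose is to control the derivative of the weight matrix by its algebraic degree alone.

**Lemma 3.3.** *Let $\theta\in\mathbb R^N$ have independent centred normal coordinates with standard deviations at least $s$. Given $\theta$, let the data have density $p_\theta$, continuously differentiable in $\theta$, with $\sup_\theta\|\nabla p_\theta\|_1<\infty$. Let $\Psi(\theta)$ be symmetric with $0\le\Psi\le I$. Suppose that its entries are ratios of polynomials of degree at most $\Delta$, where $\Delta\ge1$, with denominators at least one.*

*For an estimator $\hat\theta$ and $\delta>0$, put $\chi=(1+|\theta-\hat\theta|^2/\delta^2)^{-1}$. Then*
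$$E[\chi\,(\mathrm{tr}\,\Psi-2)]\le\delta\Big\{\frac{3N^2\Delta}{s}+\sum_{j=1}^NE\|\partial_{\Psi_j}p_\theta\|_1\Big\},$$
*where $\Psi_j$ is the $j$th column of $\Psi$.*

**Proof.** For fixed data, consider the vector field $F(\theta)=\chi\,\Psi(\theta)(\theta-\hat\theta)$. We have $\chi|\theta-\hat\theta|\le\delta/2$, and
$$\mathrm{div}\,F=\chi\,\mathrm{tr}\,\Psi-\frac{2\chi^2}{\delta^2}(\theta-\hat\theta)^T\Psi(\theta-\hat\theta)+\chi\sum_{i,j}(\partial_i\Psi_{ij})(\theta-\hat\theta)_j.$$
Hence
$$\mathrm{div}\,F\ge\chi(\mathrm{tr}\,\Psi-2)-\frac\delta2\sum_{i,j}|\partial_i\Psi_{ij}|.$$

Along a line parallel to the $i$th axis, $\Psi_{ij}$ is bounded by one in absolute value and has at most $2\Delta$ intervals of monotonicity. Its total variation is at most $4\Delta$. The density of $\theta_i$ is at most $1/s$, so $E|\partial_i\Psi_{ij}|\le4\Delta/s$.

Let $\lambda$ be the density of $\theta$. The field $F$ is bounded and its derivatives grow at most polynomially, so we may integrate by parts:
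$$E\,\mathrm{div}\,F=-E[F\cdot\nabla\log\lambda]-E[F\cdot\nabla\log p_\theta]\le\frac\delta2\Big\{\frac{\sqrt N}{s}+\sum_jE\|\partial_{\Psi_j}p_\theta\|_1\Big\}.$$
The lemma follows by combining these bounds. □

### 3.2 Main Results

**Theorem 3.1.** *Under Conditions 3.1 and 3.2, there is a constant $C$ such that every sequence of estimators $\tilde m_n$ satisfies*
$$\int P_m\big(\|\tilde m_n-m\|_{L_2([0,1]^2)}\le e^{-C\ell}\big)\,\Pi(dm)\to0.$$
*The estimators may use $\Pi$ and the distributions of $X^\circ$, $\varepsilon$ and $\xi$.*

**Proof.** Take $N$ from Lemma 3.2, and let $\hat\theta_i=\langle\tilde m_n,e_i\otimes e_i\rangle$. Then $|\hat\theta-\theta|\le\|\tilde m_n-m\|_{L_2}$. The coordinates of $\theta$ are independent of each other and of the remaining coefficients, and their standard deviations are at least $N^{-2r}$.

Let $\mathcal G=\{\|m\|_\infty\le\log n\}$. The Borell–Tsirelson inequality gives $\Pi(\mathcal G^c)\le n^{-3}$ for large $n$. On $\mathcal G$ we have $\mathrm{tr}\,\Psi-2\ge N/8$, and everywhere $\mathrm{tr}\,\Psi-2\ge-2$.

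Apply Lemma 3.3 conditionally on the remaining coefficients, with $\Delta=N^2$ and $\delta=N^{-2r-4}$, and then average over those coefficients. By Lemma 3.2,
$$\frac N8E[\chi1_{\mathcal G}]\le2\Pi(\mathcal G^c)+\delta\big\{3N^{2r+4}+N(1+n^2\Pi(\mathcal G^c))\big\}=O(1).$$
Since $\chi\ge1/2$ when $|\hat\theta-\theta|\le\delta$,
$$P(|\hat\theta-\theta|\le\delta)\le2E[\chi1_{\mathcal G}]+\Pi(\mathcal G^c)\to0.$$
Finally, $\delta\ge e^{-C\ell}$. □

**Corollary 3.1.** *Under Condition 3.1, the conclusion of Theorem 3.1 holds with $e^{-C\ell}$ replaced by*

a) *$e^{-C\ell_n}$, for a cube of $n$ sites in $\mathbb Z^d$;*

b) *$(\log n)^{-C}$, for a graph of disjoint edges on at most $n$ vertices;*

c) *$n^{-C/\log\log n}$, for any graph on at most $n$ vertices with degrees bounded by a constant $\nu\ge2$.*

**Proof.** For a), take $R=\lceil(\log n/\log\log n)^{1/(d+1)}\rceil$ and $V=(2R+2)^d$. For b), case B holds with $R=1$ and $V=2$. For c), take $R=\lfloor\log\log n/(2\log\nu)\rfloor$ and $V=2\nu^{R+1}\le2\nu(\log n)^{1/2}$. □

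By dominated convergence, no estimator attains the bounds in Corollary 3.1, with probability tending to one, for all $m$ in a set of positive $\Pi$-measure. Under Conditions 2.1 and 3.1, the optimal rate on the lattice is therefore
$$\exp\Big\{-\Theta\big((\log n)^{d/(d+1)}(\log\log n)^{1/(d+1)}\big)\Big\}.$$

**Remark 3.1.** We have not determined the constant in this exponent. The upper bound uses the independence of the covariates to factor expectations along a pattern, and the symmetry of $m$ to obtain Proposition 1.1. We do not treat dependent covariates, asymmetric $m$, or responses involving more than two covariates.

## Appendix: Proof of Lemma 2.1

We use two facts about Gaussian matrices.

The first is the Chevet–Gordon inequality: for fixed Hilbert–Schmidt operators $A$ and $H$,
$$E\|AG_0H\|\le\|A\|\|H\|_{HS}+\|A\|_{HS}\|H\|.$$
See Halko, Martinsson and Tropp (2011, Proposition 10.1); the infinite-dimensional case follows by truncation. The norm is $\|A\|\|H\|$-Lipschitz in $G_0$. By Gaussian concentration, with probability at least $1-2e^{-N/2}$,
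$$\|AGH\|\le\sqrt2\big(\|A\|\|H\|_{HS}+\|A\|_{HS}\|H\|+\sqrt N\|A\|\|H\|\big). \tag{A.1}$$

The second is that a $k\times k'$ standard Gaussian matrix, $k\ge k'$, has smallest singular value at least $\sqrt k-\sqrt{k'}-t$ with probability at least $1-e^{-t^2/2}$ (Davidson and Szarek, 2001, Theorem II.13). The way we combine these facts is related to the study of random sections of ellipsoids by Hinrichs, Krieg, Novak, Prochno and Ullrich (2021).

Let $H$ be a fixed Hilbert–Schmidt operator. Let $\mathcal E$ be the span of its first $\lfloor N/4\rfloor$ left singular vectors, and put $H''=(I-P_{\mathcal E})H$. Suppose that
$$\|H''\|\le\vartheta,\qquad\|H''\|_{HS}\le\vartheta\sqrt N. \tag{A.2}$$
The space $\mathcal E'=\mathrm{range}(P_N)\cap\mathcal E^\perp$ has dimension at least $3N/4$. Because $\mathcal E'\perp\mathcal E$, the block $P_{\mathcal E'}GP_{\mathcal E}$ is a standard Gaussian matrix in orthonormal bases. Its smallest singular value exceeds $\sqrt N/4$ with probability at least $1-e^{-N/200}$.

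Let $A=(I-P_N)\Lambda^{-r}$, so that $\|A\|\le N^{-r}$ and $\|A\|_{HS}\le CN^{1/2-r}$. Apply (A.1) to $P_NGH''$, $AGP_{\mathcal E}$ and $AGH''$. For $y\in L_2$, put
$$z=Hy=P_{\mathcal E}z+H''y,\qquad w=\Lambda^{-r}Gz.$$
With probability at least $1-7e^{-N/200}$, simultaneously for all $y$,
$$\|P_Nw\|\ge N^{-r}\|P_NGz\|\ge N^{1/2-r}\big(\tfrac14\|z\|-C\vartheta\|y\|\big), \tag{A.3}$$
$$\|(I-P_N)w\|\le C_2N^{1/2-r}\big(\|z\|+\vartheta\|y\|\big). \tag{A.4}$$
Here $C$ and $C_2$ depend only on $r$.

Set $\eta=\min\{1/2,\,1/(16C_2)\}$. If $\mathcal U$ has $\mathcal B(N,K)$, then
$$\|P_Nw\|\le2K|w|_{\mathcal U}+2\eta\|(I-P_N)w\|.$$
Together with (A.3) and (A.4), this gives
$$\|Hy\|\le16KN^r\,|\Lambda^{-r}GHy|_{\mathcal U}+C\vartheta\|y\|. \tag{A.5}$$

For part a), take $Hy=\Lambda^{-r}(\rho_iy)$. The derivative of $\Lambda^{-1}y$ has norm at most $\pi\|y\|$. Approximating by averages over $j$ equal subintervals of $I_i$, Poincaré's inequality gives $s_j(1_{I_i}\Lambda^{-1})\le2/(qj)$. Also $s_j(q^{-1}\Lambda^{-1})\le1/(qj)$. Hence, by (3.1),
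$$s_{3j}(\rho_i\Lambda^{-r})\le s_{2j}(\rho_i\Lambda^{-1})\,s_j(\Lambda^{1-r})\le3q^{-1}j^{-r}.$$
The adjoint $H$ has the same singular values, so (A.2) holds with $\vartheta=Cq^{-1}N^{-r}$. Then (A.5) is part a).

For part b), take $H=\Lambda^{-r/2}$. Since $r>1$, (A.2) holds with $\vartheta=CN^{-r/2}$. Apply (A.5) to $y=\Lambda^{-r/2}v$, for which
$$\|y\|^2\le2\|v\|_1^2\sum_{j\ge0}(1+j)^{-r}.$$

For each $N$ we have used $O(N^2)$ fixed operators $H$. Since $\sum_NN^2e^{-N/200}<\infty$, the Borel–Cantelli lemma completes the proof. □

## References

[1] Davidson, K. R. and Szarek, S. J. (2001). Local operator theory, random matrices and Banach spaces. In *Handbook of the Geometry of Banach Spaces*, Vol. I, 317–366. North-Holland, Amsterdam.

[2] Fan, J. and Masry, E. (1992). Multivariate regression estimation with errors-in-variables: asymptotic normality for mixing processes. *J. Multivariate Anal.*, **43**, 237–271.

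[3] Fan, J. and Truong, Y. K. (1993). Nonparametric regression with errors in variables. *Ann. Statist.*, **21**, 1900–1925.

[4] Fröhlich, J., Israel, R., Lieb, E. H. and Simon, B. (1978). Phase transitions and reflection positivity. I. *Comm. Math. Phys.*, **62**, 1–34.

[5] Gassiat, É., Le Corff, S. and Lehéricy, L. (2020). Identifiability and consistent estimation of nonparametric translation hidden Markov models with general state space. *J. Mach. Learn. Res.*, **21**. arXiv:1902.01070.

[6] Gassiat, É., Le Corff, S. and Lehéricy, L. (2022). Deconvolution with unknown noise distribution is possible for multivariate signals. *Ann. Statist.*, **50**, 303–323.

[7] Gill, R. D. and Levit, B. Y. (1995). Applications of the van Trees inequality: a Bayesian Cramér–Rao bound. *Bernoulli*, **1**, 59–79.

[8] Halko, N., Martinsson, P. G. and Tropp, J. A. (2011). Finding structure with randomness. *SIAM Rev.*, **53**, 217–288.

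[9] Hinrichs, A., Krieg, D., Novak, E., Prochno, J. and Ullrich, M. (2021). Random sections of ellipsoids and the power of random information. *Trans. Amer. Math. Soc.*, **374**, 8691–8713.

[10] Honda, T. (2010). Nonparametric regression for dependent data in the errors-in-variables problem. *J. Statist. Plann. Inference*, **140**, 3409–3424.

[11] Hsu, D., Kakade, S. M. and Zhang, T. (2012). A spectral algorithm for learning hidden Markov models. *J. Comput. System Sci.*, **78**, 1460–1480.

[12] Koch, H., Rüland, A. and Salo, M. (2021). On instability mechanisms for inverse problems. *Ars Inven. Anal.*, Paper No. 7.

[13] Kulik, R. (2008). Nonparametric deconvolution problem for dependent sequences. *Electron. J. Stat.*, **2**, 722–740.

[14] Schennach, S. M. and Hu, Y. (2013). Nonparametric identification and semiparametric estimation of classical measurement error models without side information. *J. Amer. Statist. Assoc.*, **108**, 177–186.

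[15] Wilhelm, D. (2015). Identification and estimation of nonparametric panel data regressions with measurement error. Cemmap working paper.
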